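# Optimal normal approximation of the maximum likelihood and cross validation estimators for measurable transformations of Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc, Bétancourt, Furrer and Klein proved that the Gaussian maximum likelihood and cross validation estimators of covariance parameters are asymptotically normal for smooth transformations of a Gaussian process with exponentially decaying covariance. We prove this for every measurable transformation with a finite fourth moment. The latent process may be vector-valued, and decay assumptions are replaced by bounds on the spectra of the covariance matrices. The fourth moment cannot be dropped. With $m\in(4,6]$ moments, we show that normalized linear functionals of either estimator are within Wasserstein distance $O(n^{1-m/4})$ of a normal law. This exponent is optimal, and six moments give the rate $n^{-1/2}$. For summable covariances we also construct a consistent estimator of the joint asymptotic covariance matrix, which settles a problem left open by these authors.

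## 1. Introduction

Gaussian process models are routinely fitted to spatial data that are not Gaussian, such as binary maps, counts and heavy-tailed measurements. The covariance parameters are usually estimated by Gaussian maximum likelihood or by leave-one-out cross validation. Linear prediction depends only on the first two moments, so these estimators remain meaningful, and one would like to know their distribution.

For Gaussian data under increasing-domain asymptotics, both estimators are consistent and asymptotically normal [15, 1]. For cross validation, Bachoc and Fathi [3] obtained the rate $(\log n)^C n^{-1/2}$ in Wasserstein distance, again for Gaussian data.

For non-Gaussian data, the closest work is that of Bachoc, Bétancourt, Furrer and Klein [2]. They observe $T(Z(s_i))$, where $Z$ is a scalar stationary Gaussian process with exponentially decaying covariance. The function $T$ is continuously differentiable, $T$ and $T'$ grow at most exponentially, and $T$ is monotone or a centered even monomial. In particular, the data have moments of all orders. Their Theorems 3–7 give consistency and joint asymptotic normality, without a rate. Their Remark 4 leaves open the estimation of the asymptotic covariance matrix.

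Quantitative limit theorems are known for sums of transformed Gaussian variables [19, 17] and for Toeplitz quadratic forms in Gaussian variables [6]. They do not cover the dense quadratic forms in transformed variables that arise here. Some restriction on the memory of $Z$ is unavoidable, since the Whittle estimator can have a non-Gaussian limit for polynomials of a long-memory process [14].

We improve the results of [2] in three ways.

* **Assumptions.** The transformation need only be measurable with a finite fourth moment, and it may depend on several latent processes. No stationarity, decay or mixing is assumed (Theorem 4(i)).
* **Rates.** We bound the Wasserstein distance for linear functionals of the estimators, with an optimal relation between moments and rate (Theorem 4(ii)–(iii) and Proposition 1). These one-dimensional distances are the ones examined by simulation in [2]. For Gaussian data we also remove the logarithm in the multivariate bound of [3] (Remark 1).
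* **Inference.** We prove non-degeneracy of the limit laws and estimate their covariance matrix from a single realization, without knowing $T$ (Theorem 5). This gives confidence regions and a data-driven optimal aggregation of the two estimators.

Section 2 describes the processes. Section 3 states two theorems on quadratic forms, on which everything else rests. Section 4 treats a single variance parameter and gives the lower bounds. Section 5 treats general covariance parameters, and Section 6 lists examples. The appendix contains the proofs.

## 2. Transformed Gaussian processes and their general properties

We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|U\|_r$ for the $L^r$ norm of a random variable. The diagonal part of $A$ is $\operatorname{diag}(A)$, and $A^\circ=A-\operatorname{diag}(A)$. The standard deviation is denoted by $\operatorname{sd}$. The Wasserstein distance is
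$$d_W(U,V)=\sup\{|E\varphi(U)-E\varphi(V)|:\varphi\text{ is 1-Lipschitz}\}.$$
The constants $0<c,C<\infty$ may change from line to line and never depend on $n$.

For each $n$, let $Z=(Z_1,\dots,Z_n)$ be a centered Gaussian vector with blocks $Z_i\sim\mathcal N(0,I_q)$, where $q$ is fixed. Its covariance matrix is $\Sigma$, with $q\times q$ blocks $\Sigma_{ij}$. Typically $Z_i$ is the value of a latent process at the $i$th location.

**Condition 1.** There is $\kappa\ge1$ such that the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$ for all $n$.

We observe $y=(y_1,\dots,y_n)^\top$, where $y_i=T(Z_i)$, and we put $R=\operatorname{Cov}(y)$.

**Condition 2.** The function $T:\mathbb R^q\to\mathbb R$ is fixed and measurable, $Ey_1=0$, and $0<Ey_1^4<\infty$.

After rescaling the latent process, both conditions hold in the setting of [2]. The lower spectral bound is assumed there. The upper one follows from Gershgorin's theorem, exponential decay and the minimal spacing of the locations.

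We say that $T$ is *of sign type* if $|T|$ is almost everywhere constant. In that case the diagonal part of a quadratic form in $y$ is deterministic.

The transformation preserves good conditioning, with no need for monotonicity.

**Lemma 1.** *Under Conditions 1 and 2, the spectrum of $R$ lies in $[c,C]$.*

## 3. Two main results on quadratic forms

Conditions 1 and 2 are assumed from now on. In this section $A$ is any non-zero symmetric $n\times n$ matrix, and constants do not depend on $A$.

### 3.1. Bounds on the variance

**Theorem 1.** *If $T$ is not of sign type, then*
$$c\|A\|_F^2\le\operatorname{Var}(y^\top Ay)\le C\|A\|_F^2 .$$
*If $T$ is of sign type, the same holds with $\|A^\circ\|_F$ in place of $\|A\|_F$.*

Upper bounds of this form under summable dependence conditions appear in [21].

### 3.2. Normal approximation

Put
$$\omega(A)=d_W\Big(y^\top Ay-\operatorname{tr}(AR),\ \mathcal N\big(0,\operatorname{Var}(y^\top Ay)\big)\Big).$$

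**Theorem 2.**

(i) *For every $\eta>0$ there is $C_\eta$ such that $\omega(A)\le\eta\|A\|_F+C_\eta\|A\|$.*

(ii) *If $E|y_1|^m<\infty$ for some $m\in(4,6]$, then $\omega(A)\le Cn^{2-m/4}\|A\|^2/\|A\|_F$.*

(iii) *If $Ey_1^8<\infty$, then $\omega(A)\le C\|A\|$.*

Part (i) gives $\omega(A_n)=o(\sqrt n)$ whenever $\|A_n\|$ is bounded. This contains Theorem 2 of [2], which requires polynomial decay of the entries of $A_n$. Part (iii) is free of $n$, as is the corresponding bound for Gaussian vectors.

## 4. The case of a single variance parameter

Suppose that $R=\sigma_0^2P$ with a known correlation matrix $P$. The Gaussian maximum likelihood estimator is $\hat\sigma^2=y^\top P^{-1}y/n$. Let
$$\delta_n=d_W\big(\sqrt n(\hat\sigma^2-\sigma_0^2),\ \mathcal N(0,n\operatorname{Var}\hat\sigma^2)\big).$$
By Lemma 1, $\|P^{-1}\|\le C$ and $\|P^{-1}\|_F\ge c\sqrt n$. Theorem 2 therefore gives the following.

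**Corollary 1.** *We have $\delta_n\to0$. If $E|y_1|^m<\infty$ with $m\in(4,6]$, then $\delta_n\le Cn^{1-m/4}$.*

Independent data already show that the moment conditions and exponents are sharp. Any marginal law can be written as that of $T(Z_1)$.

**Proposition 1.** *Let $q=1$ and $\Sigma=I$.*

(i) *If, in place of Condition 2, $Ey_1=0$, $Ey_1^2<\infty$ and $Ey_1^4=\infty$, then $\sqrt n(\hat\sigma^2-\sigma_0^2)$ is not tight.*

(ii) *If $4<m<6$ and $y_1$ is symmetric with $\mathbb P(|y_1|>t)=t^{-m}$ for $t\ge1$, then $\delta_n\ge cn^{1-m/4}$ for large $n$.*

(iii) *If $T(z)=z$, then $\delta_n\ge cn^{-1/2}$ for large $n$.*

*The same conclusions hold if $\hat\sigma^2$ is projected on a compact interval with $\sigma_0^2$ in its interior, the normal law being unchanged.*

In (ii), all moments of order less than $m$ are finite. Hence the exponent in Corollary 1 cannot be improved, and no moment of order less than six guarantees the rate $n^{-1/2}$. The same is true of Theorem 4 below.

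## 5. General covariance parameters

### 5.1. Framework

Let $\Theta\subset\mathbb R^p$ be compact, and let $(R_\theta)_{\theta\in\Theta}$ be a family of $n\times n$ covariance matrices. We assume that $R=R_{\theta_0}$ for a fixed interior point $\theta_0$. We write $\partial_k=\partial/\partial\theta_k$.

**Condition 3.** Uniformly in $n$, the spectra of the $R_\theta$ lie in $[c,C]$, and $\theta\mapsto R_\theta$ is equicontinuous in operator norm. On a fixed ball around $\theta_0$, this map is three times continuously differentiable, and its derivatives have operator norm at most $C$.

**Condition 4.** For all $\alpha>0$ and all $u\in\mathbb R^p\setminus\{0\}$,
$$\liminf_n\inf_{|\theta-\theta_0|\ge\alpha}\frac1n\|R_\theta-R\|_F^2>0,\qquad \liminf_n\frac1n\Big\|\sum_ku_k\partial_kR_{\theta_0}\Big\|_F^2>0 .$$

Condition 3 follows from the assumptions of [2] by Lemma 11 there. (To pass from derivatives to increments, $\Theta$ is taken convex, or the derivative bounds are taken on a neighborhood of $\Theta$.) Condition 4 restates the identifiability Conditions 7 and 8 of [2]. By Lemma 4 there, it is also implied by the conditions used there for cross validation.

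### 5.2. Maximum likelihood and cross validation

Let $\hat\theta_{\rm ML}$ be a measurable minimizer over $\Theta$ of
$$L_\theta=\frac1n\big(\log\det R_\theta+y^\top R_\theta^{-1}y\big).$$
For cross validation we assume, as in [2], that $\Theta=[\sigma_{\inf}^2,\sigma_{\sup}^2]\times\Psi$, $\theta=(\sigma^2,\psi)$ and $R_\theta=\sigma^2P_\psi$, where $P_\psi$ is a correlation matrix. Let $\hat\psi_{\rm CV}$ be a measurable minimizer over $\Psi$ of the mean squared leave-one-out error
$$CV_\psi=\frac1n|K_\psi y|^2,\qquad K_\psi=\operatorname{diag}(P_\psi^{-1})^{-1}P_\psi^{-1}.$$

Put $\hat\gamma=(\hat\theta_{\rm ML},\hat\psi_{\rm CV})$ and $\gamma_0=J\theta_0$, where $J$ is the matrix of the map $(\sigma^2,\psi)\mapsto(\sigma^2,\psi,\psi)$. For maximum likelihood alone the product structure is not needed: one deletes the cross validation coordinates and takes $J=I_p$.

Let $\mathcal H_\theta$ be block diagonal, with blocks
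$$(M_\theta)_{kl}=\frac1n\operatorname{tr}\big(R_\theta^{-1}\partial_kR_\theta\,R_\theta^{-1}\partial_lR_\theta\big),\qquad (N_\theta)_{kl}=\frac2n\operatorname{tr}\big(\partial_{\psi_k}K_\psi\,R_\theta\,\partial_{\psi_l}K_\psi^\top\big).$$
At $\theta_0$ these are the expected Hessians of the two criteria. The matrix displayed in Theorem 6 of [2] is $N_{\theta_0}$ in the case $\sigma_0^2=1$.

Let $(B_{\theta,l})_l$ list the matrices $\partial_k(R_\theta^{-1})$, followed by the matrices $\partial_{\psi_k}(K_\psi^\top K_\psi)$. Define
$$A_{\theta,k}=-\sum_l(\mathcal H_\theta^{-1})_{kl}B_{\theta,l},\qquad \Xi_k=\frac{y^\top A_{\theta_0,k}\,y-\operatorname{tr}(A_{\theta_0,k}R)}{\sqrt n},\qquad V_n=\operatorname{Cov}(\Xi).$$
Thus $V_n$ is the usual sandwich matrix.

**Theorem 3.** *Under Conditions 1–4, for large $n$ we have $\mathcal H_{\theta_0}\succeq cI$, $\|V_n\|\le C$ and*
$$E\big|\sqrt n(\hat\gamma-\gamma_0)-\Xi\big|\le Cn^{-1/2}.$$
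*In particular, both estimators are $\sqrt n$-consistent.*

### 5.3. Joint asymptotic normality with rates

For $|u|\le1$, let
$$\delta_n(u)=d_W\big(\sqrt n\,u^\top(\hat\gamma-\gamma_0),\ \mathcal N(0,u^\top V_nu)\big).$$
The next theorem is our main result.

**Theorem 4.** *Assume Conditions 1–4. The following hold for large $n$, uniformly in $|u|\le1$.*

(i) *$\sup_{|u|\le1}\delta_n(u)\to0$. In particular, $\sqrt n(\hat\gamma-\gamma_0)$ converges in law to $\mathcal N(0,V)$ along any subsequence on which $V_n\to V$.*

(ii) *If $E|y_1|^m<\infty$ with $m\in(4,6]$, then $|J^\top u|\,\delta_n(u)\le Cn^{1-m/4}$.*

(iii) *If $Ey_1^8<\infty$, then $\delta_n(u)\le Cn^{-1/2}$.*

(iv) *If $T$ is not of sign type, then $u^\top V_nu\ge c|J^\top u|^2$.*

If $u$ involves only one of the two estimators, then $|J^\top u|=|u|$. For an aggregated estimator $v^\top(\lambda\hat\psi_{\rm ML}+(1-\lambda)\hat\psi_{\rm CV})$ we have $|J^\top u|=|v|$. In all these cases six moments give the rate $n^{-1/2}$. The factor $|J^\top u|$ vanishes only for functionals of the difference $\hat\psi_{\rm ML}-\hat\psi_{\rm CV}$, which are covered by (i) and (iii). In the setting of [2], part (iii) always applies.

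**Remark 1.** If $T$ is linear, then $\Xi_k=n^{-1/2}(\zeta^\top G_k\zeta-\operatorname{tr}G_k)$, with $\zeta$ standard Gaussian and $\|G_k\|\le C$. Consider a subvector of $\Xi$ with covariance matrix $V\succ0$. Theorem 6.1.1 of [18] bounds its multivariate Wasserstein distance to $\mathcal N(0,V)$ by
$$C\|V^{-1}\|\,\|V\|^{1/2}\sum_{k,l}\operatorname{sd}(\zeta^\top G_kG_l\zeta/n).$$
By Theorems 3 and 4(iv), each of the two estimators thus has multivariate rate $n^{-1/2}$, without the logarithmic factor of [3].

**Remark 2.** Theorems 3 and 4 remain true if the data have an unknown constant mean and are centered empirically. Indeed, let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. For symmetric $B$, the matrix $\Pi B\Pi-B$ has rank at most two. Lemma 1 and Theorem 1 then give $\|y^\top(\Pi B\Pi-B)y\|_2\le C\|B\|$. Since also $|\Pi y|\le|y|$, the estimates in the proof of Theorem 3 are unchanged.

### 5.4. Estimation of the asymptotic covariance matrix

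Only here do the locations play a role.

**Condition 5.** The observations are attached to locations $s_1,\dots,s_n\in\mathbb R^d$ with $|s_i-s_j|\ge c$ for $i\ne j$, and
$$\lim_{r\to\infty}\sup_n\max_i\sum_{j:\,|s_i-s_j|>r}\Big(\|\Sigma_{ij}\|+|R_{ij}|+\sum_k|(\partial_kR_{\theta_0})_{ij}|\Big)=0 .$$

Decay of order $|s_i-s_j|^{-d-\alpha}$ for some $\alpha>0$ is sufficient, so this condition holds in [2].

Write $\hat\theta=\hat\theta_{\rm ML}$. For a bandwidth $b=b_n$, define
$$\hat x_{i,k}=y_i(A_{\hat\theta,k}\,y)_i-(A_{\hat\theta,k}R_{\hat\theta})_{ii},\qquad w_{ij}=\prod_{a=1}^d\Big(1-\frac{|s_{i,a}-s_{j,a}|}{b}\Big)_+,$$
$$\hat V_n=\frac1n\sum_{i,j}w_{ij}\,\hat x_i\hat x_j^\top .$$
Set $\hat V_n=0$ if the matrices $A_{\hat\theta,k}$ are undefined. The weights are those of Newey and West [16] and Conley [13], and they make $\hat V_n$ positive semidefinite.

**Theorem 5.** *Assume Conditions 1–5. If $b\to\infty$ and $b^d/n\to0$, then $\hat V_n-V_n\to0$ in probability.*

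For $\lambda$ in a fixed compact interval, let $\hat\psi_\lambda=\lambda\hat\psi_{\rm ML}+(1-\lambda)\hat\psi_{\rm CV}$. Let $t_n(\lambda)$ be the trace of its asymptotic covariance matrix, computed from $V_n$. Let $\hat t_n(\lambda)$ be the same quantity computed from $\hat V_n$. Let $\lambda_n$ minimize $t_n$, and let $\hat\lambda$ minimize $\hat t_n$.

**Corollary 2.** *Under the assumptions of Theorem 5, $\sqrt n(\hat\psi_{\hat\lambda}-\hat\psi_{\lambda_n})\to0$ in probability. If $T$ is not of sign type, the Wald statistics of $\hat\theta_{\rm ML}$ and $\hat\psi_{\rm CV}$, formed with the corresponding blocks of $\hat V_n$, converge in law to $\chi^2_p$ and $\chi^2_{p-1}$.*

This settles the problem raised in Remark 4 of [2].

## 6. Illustration

Each of the following examples lies outside the scope of [2].

*Thresholded fields.* The function $T(z)=1_{z>t}-\mathbb P(Z_1>t)$ is bounded, so Theorem 4(iii) applies.

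*Tukey $h$-fields.* For $h>0$, the function $T(z)=ze^{hz^2/2}$ has a moment of order $m$ exactly when $mh<1$. We obtain asymptotic normality for $h<1/4$ and the rate $n^{-1/2}$ for $h<1/6$. For $1/4\le h<1/2$, Proposition 1(i) shows that $\sqrt n$-consistency can fail.

*Several latent processes.* Skew-Gaussian and Weibull fields are functions of two Gaussian fields; see [7], where their prediction is studied. Poisson log-normal counts also have this form, the second field being a white noise that drives the Poisson quantile function.

*Non-summable covariances.* A stationary field on $\mathbb Z^d$ whose spectral density is bounded above and away from zero satisfies Condition 1 on any set of sites. If the density has a jump, the covariance is not absolutely summable.

## 7. Conclusion

For well-conditioned latent processes, Gaussian maximum likelihood and cross validation obey the same relation between moments and accuracy as the sample variance of independent data. Four moments give asymptotic normality, and six give the rate $n^{-1/2}$. Under summability, four moments also suffice for valid confidence regions.

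For non-Gaussian data our rates concern one-dimensional projections. We have not obtained the corresponding optimal rates in the multivariate Wasserstein distance or in the Kolmogorov distance.

## Appendix A. Proofs

### A.1. Technical results

A *field* is a centered Gaussian vector $X=(X_1,\dots,X_n)$ with blocks in $\mathbb R^q$, whose covariance matrix $\Sigma$ has spectrum in $[1/\kappa,\kappa]$. Its diagonal blocks need not be identity matrices. Unless stated otherwise, constants in this subsection depend only on $\kappa$, $q$, the exponents and the number of factors.

Put $\varepsilon^2=1/(2\kappa)$ and $S=\Sigma-\varepsilon^2I$. After enlarging the probability space, we may write
$$X=W+\varepsilon\xi,\qquad W\sim\mathcal N(0,S)\text{ and }\xi\sim\mathcal N(0,I)\text{ independent}.$$
This splitting was used for concentration inequalities by Barber and Kolar [4] and by Zou and Vershynin [22]. Lemma 2(a) below is a moment analogue of the bounded-differences inequality in [22].

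Let $(W',\xi')$ be an independent copy of $(W,\xi)$, and put $W_t=tW+\sqrt{1-t^2}\,W'$. Then
$$X_i^*=(W_i,W_i',\xi_i,\xi_i')$$
defines another field $X^*$, with parameters $2\kappa$ and $4q$. Moreover, $X_i$ is a function of $X_i^*$.

For a function $F$ of $(W,W',\xi)$, let $F^{(k)}$ be obtained by replacing $\xi_k$ with $\xi_k'$, and let $\Delta_kF=F-F^{(k)}$. A random vector $a\in\mathbb R^n$ is *local* if each $a_i$ is a function of $X_i$. We write $D_a$ for the diagonal matrix with entries $a_i$, and $e_k$ for the $k$th basis vector. Finally, put
$$[a]_r=\max_i\|a_i\|_r,\qquad \langle v\rangle_r=\Big(\sum_i\|v_i\|_r^2\Big)^{1/2},\qquad \mathcal D_r(F)=\Big(\sum_k\|\Delta_kF\|_r^2\Big)^{1/2}.$$
We write $\mathcal D_r^*$ for the last quantity when the whole construction is applied to $X^*$ in place of $X$.

**Lemma 2.** *Let $F$ and $H$ be functions of $X$.*

(a) *If $2\le r<\infty$ and $F\in L^r$, then $\|F-EF\|_r\le C\mathcal D_r(F)$.*

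(b) *If $F$ and $H$ are bounded, then $|\operatorname{Cov}(F,H)|\le C\sum_{k,l}\|\Sigma_{kl}\|\,\|\Delta_kF\|_2\|\Delta_lH\|_2$.*

*Proof.* Clipping $F$ does not increase $|\Delta_kF|$, so we may assume that $F$ is bounded. Then $\bar F(w)=EF(w+\varepsilon\xi)$ is smooth with bounded derivatives, and
$$\nabla_k\bar F(W)=\varepsilon^{-1}E[\xi_kF\mid W]=\varepsilon^{-1}E[\xi_k\Delta_kF\mid W].\tag{A.1}$$
Hence $\|\,|\nabla_k\bar F(W)|\,\|_r\le C\|\Delta_kF\|_r$. The Maurey–Pisier inequality [20], followed by Minkowski's inequality, gives
$$\|\bar F(W)-EF\|_r\le C\big\|\,|\nabla\bar F(W)|\,\big\|_r\le C\mathcal D_r(F).$$
Next, $F-\bar F(W)$ is the sum of the martingale differences $d_k(F)=E[\Delta_kF\mid W,\xi_1,\dots,\xi_k]$. Burkholder's inequality [8] gives $\|\sum_kd_k\|_r^2\le C\sum_k\|d_k\|_r^2$, and (a) follows.

For (b), write
$$\operatorname{Cov}(F,H)=\sum_kE[d_k(F)d_k(H)]+\operatorname{Cov}(\bar F(W),\bar H(W)).$$
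The Gaussian covariance identity (see, e.g., [10]) states that
$$\operatorname{Cov}(\bar F(W),\bar H(W))=\int_0^1E\big[\nabla\bar H(W)^\top S\,\nabla\bar F(W_t)\big]\,dt.\tag{A.2}$$
We conclude by Cauchy–Schwarz, since $\|S_{kl}\|\le\|\Sigma_{kl}\|$ and $\|\Sigma_{kk}\|\ge1/\kappa$. ∎

Let $z,\tilde z$ be centered local vectors, and let $x$ and $B$ be deterministic. Lemma 2(a) gives
$$\|x^\top z\|_r\le C|x|\,[z]_r\qquad(2\le r<\infty).\tag{A.3}$$
We also have $\Delta_k(z^\top B\tilde z)=\Delta_kz_k\,(B\tilde z)_k+\Delta_k\tilde z_k\,(B^\top z^{(k)})_k$. Hölder's inequality and (A.3) then give
$$\mathcal D_r(z^\top B\tilde z)\le C\|B\|_F[z]_{r_1}[\tilde z]_{r_2}\qquad\Big(\frac1r=\frac1{r_1}+\frac1{r_2},\ \ 2\le r_1,r_2<\infty\Big).\tag{A.4}$$
In particular,
$$\operatorname{sd}(z^\top B\tilde z)\le C\|B\|_F[z]_4[\tilde z]_4.\tag{A.5}$$

The next lemma is what allows us to work with operator norms instead of entrywise decay.

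**Lemma 3.** *Let $B_0,\dots,B_\ell$ be deterministic with $\|B_j\|\le1$. Let $a^1,\dots,a^\ell$ be local with $[a^j]_{r_j}\le1$, where $r_j<\infty$. Put $M=B_\ell D_{a^\ell}\cdots B_1D_{a^1}B_0$.*

(a) *If $x$ is deterministic and $1/r=\sum_{j=1}^\ell1/r_j\le1/2$, then $\langle Mx\rangle_r\le C|x|$.*

(b) *Let $x=Bz$, with $B$ deterministic, $z$ centered and local, and $[z]_{r_0}\le1$ for some $r_0<\infty$. If $1/r=\sum_{j=0}^\ell1/r_j\le1/2$, then $\langle Mx\rangle_r\le C\|B\|_F$.*

*Proof.* Let $\lambda=|x|$ in case (a) and $\lambda=\|B\|_F$ in case (b). We prove (a) and then (b), each by induction on $\ell$. For $\ell=0$, (a) is trivial, with $r=\infty$, and (b) follows from (A.3).

Let $\ell\ge1$. For each $j$ write $M=L_jD_{a^j}M_j$. Let $r_j'$ and $r_j''$ be the exponents that the lemma assigns to $L_je_k$ and $M_jx$, so that $1/r=1/r_j'+1/r_j+1/r_j''$. We already know that
$$\langle L_je_k\rangle_{r_j'}\le C,\qquad\langle M_jx\rangle_{r_j''}\le C\lambda .$$
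By Hölder's inequality, $|E[Mx]|\le\langle M_\ell x\rangle_{r_\ell''}\le C\lambda$.

A telescoping sum gives
$$\Delta_k(Mx)=\sum_{j=1}^\ell\Delta_ka_k^j\,(M_jx)_k^{(k)}\,L_je_k+\Delta_kz_k\,MBe_k,$$
where the last term is absent in case (a). By Hölder's inequality, and by (a) for the last term,
$$\langle\Delta_k(Mx)\rangle_r\le C\sum_j\|(M_jx)_k\|_{r_j''}+C|Be_k|,$$
with the same convention. Applying Lemma 2(a) to each coordinate, we obtain
$$\langle Mx-E[Mx]\rangle_r^2\le C\sum_k\langle\Delta_k(Mx)\rangle_r^2\le C\lambda^2.\qquad∎$$

For the rest of this subsection, $y$ is any bounded centered local vector, and $A$ is symmetric with $\|A\|\le1$. Put
$$Q=y^\top Ay,\qquad F=Q-EQ,\qquad\sigma=\operatorname{sd}(Q),\qquad\mu_m=[y]_m .$$
We call a random vector $v$ *admissible* if
$$v_i=A_{ii}a_i+b_i(A^\circ z)_i,$$
where $a,b,z$ are bounded and local, $z$ is centered, and
$$[a]_{m/2}\le C\mu_m^2,\qquad[b]_m+[z]_m\le C\mu_m\qquad(4\le m\le8).$$

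**Lemma 4.** *Let $v,w$ be admissible and let $B$ be deterministic with $\|B\|\le C$. Then*
$$[v]_{m/2}\le C\mu_m^2,\qquad\langle Bv\rangle_{m/2}\le C\mu_m^2\|A\|_F\qquad(4\le m\le8),$$
$$\mathcal D_{m/4}(v^\top Bw)\le C\mu_m^4\|A\|_F\qquad(6\le m\le8).$$

*Proof.* The first bound follows from (A.3). With $x=(A_{ii})_i$ we have $v=D_ax+D_bA^\circ z$, and $w$ has the same form. Since $\|A^\circ\|\le2$, Lemma 3 gives the second bound. For $m\ge6$ it also gives
$$\langle A^\circ D_bBw\rangle_{m/3}\le C\mu_m^3\|A\|_F .$$

Now $\Delta_k(v^\top Bw)=(\Delta_kv)^\top Bw+(\Delta_kw)^\top B^\top v^{(k)}$. After exchanging $\xi_k$ and $\xi_k'$, the second term has the same form as the first, up to sign. As $A^\circ$ has zero diagonal, the first term equals
$$\Delta_kv_k\,(Bw)_k+\Delta_kz_k\,(A^\circ D_bBw)_k .$$
Its $L^{m/4}$ norm is at most
$$C\mu_m^2\|(Bw)_k\|_{m/2}+C\mu_m\|(A^\circ D_bBw)_k\|_{m/3}.$$
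Squaring and summing over $k$ completes the proof. ∎

The next two lemmas combine the resampling and Gaussian interpolation forms of Stein's method [9, 10, 18]. They construct a Stein coupling in the sense of [12].

**Lemma 5.** *There are functions $G_i$ of $(W,W',\xi)$, each having zero integral with respect to $\xi_i$, such that*
$$\operatorname{Cov}(Q,H)=\sum_iE[G_iH]=\sum_iE[G_i\Delta_iH]\tag{A.6}$$
*for every bounded function $H$ of $X$. For $4\le m\le8$ they satisfy $\langle G\rangle_{m/2}\le C\mu_m^2\|A\|_F$. Consequently,*
$$|\operatorname{Cov}(Q,H)|\le C\mu_m^2\|A\|_F\,\mathcal D_{m/(m-2)}(H).\tag{A.7}$$

*Proof.* Let $g_i=g_i(W_i)=E[y_i\mid W]$ and $h_i=h_i(W_i)=E[y_i^2\mid W]$. The $y_i$ are independent given $W$. Hence $\bar Q(W)=\sum_iA_{ii}h_i+g^\top A^\circ g$, and
$$Q-\bar Q(W)=\sum_iG_i^0,\qquad G_i^0=A_{ii}(y_i^2-h_i)+(y_i-g_i)\big(A^\circ(y+g)\big)_i .$$
Define
$$U=\int_0^1S\,\nabla\bar Q(W_t)\,dt\in(\mathbb R^q)^n,\qquad G_i=G_i^0+\varepsilon^{-1}\xi_i^\top U_i .$$
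Both terms of $G_i$ have zero integral with respect to $\xi_i$. By (A.2) and (A.1),
$$\operatorname{Cov}(\bar Q(W),\bar H(W))=\varepsilon^{-1}\sum_iE[\xi_i^\top U_iH].$$
This proves the first equality in (A.6). The second holds because $H^{(i)}$ does not depend on $\xi_i$.

We have
$$\nabla_i\bar Q=A_{ii}\nabla h_i+2(A^\circ g)_i\nabla g_i .$$
For $\beta\le q$, let $u_t^\beta\in\mathbb R^n$ collect the $\beta$th components of the vectors $\nabla_i\bar Q(W_t)$. By (A.1), and since $W_t$ has the law of $W$, the vector $u_t^\beta$ is admissible for the field $X^*$. So is $G^0$.

The vector of $\alpha$th components of $U$ is $\sum_\beta\int_0^1S^{\alpha\beta}u_t^\beta\,dt$, where $S^{\alpha\beta}=((S_{ij})_{\alpha\beta})_{i,j}$ has norm at most $\kappa$. Lemma 4 and the independence of $\xi$ and $U$ give the bound on $\langle G\rangle_{m/2}$. Hölder's inequality then gives (A.7). ∎

In the last two lemmas we assume that
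$$\mu_4\le C_0,\qquad\sigma\ge\|A\|_F/C_0>0,\tag{A.8}$$
and constants may depend on $C_0$. By (A.5), $\sigma$ and $\|A\|_F$ are then comparable.

**Lemma 6.** *There is a bounded function $\Gamma$ of $X^*$ with*
$$E\Gamma=\sigma^2,\qquad\operatorname{sd}(\Gamma)\le C\mu_8^4\sigma,\qquad\mathcal D^*_{3/2}(\Gamma)\le C\mu_6^4\sigma,\tag{A.9}$$
*and with the following property. Let $H$ be a bounded function of $X$, and put $\chi=\|H1_{|H|>1}\|_2$. Let $f\in C^1(\mathbb R)$ be such that $\|f\|_\infty$, $\sigma\|f'\|_\infty$ and $\sigma^2\operatorname{Lip}(f')$ are at most $4$. Then*
$$\big|E\big[H\{Ff(F)-\Gamma f'(F)\}\big]\big|\le C\big(\mu_6^6+\mu_6^2\sigma\,\mathcal D_{3/2}(H)+\sigma\chi^2+\mu_8^4\chi\big).\tag{A.10}$$

*Proof.* *Construction of $\Gamma$.* Write $y_i'=y_i^{(i)}$ and define
$$\begin{aligned}
w_i&=Q^{(i)}-Q=A_{ii}(y_i'^2-y_i^2)+2(y_i'-y_i)(A^\circ y)_i,\\
v_i&=A_{ii}(y_i'^2-h_i)+(y_i'-g_i)\big(A^\circ(y+g)\big)_i,\\
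\eta_i&=A_{ii}\nabla h_i+2(A^\circ y)_i\nabla g_i\in\mathbb R^q .
\end{aligned}$$
The vectors $v$, $w$ and the component vectors $\eta^\alpha$ are admissible for $X^*$. Put
$$\Gamma=v^\top w+\sum_i\eta_i^\top U_i=v^\top w+\sum_{\alpha,\beta}\int_0^1(\eta^\alpha)^\top S^{\alpha\beta}u_t^\beta\,dt .$$
Lemmas 4 and 2(a), applied to $X^*$, give the two inequalities in (A.9).

Let $E'$ denote integration with respect to $\xi'$. We have $G_i^{(i)}=v_i+\varepsilon^{-1}\xi_i'^\top U_i$, and (A.1) gives $E'[\varepsilon^{-1}\xi_i'w_i]=\eta_i$. Therefore
$$E'\Gamma=E'\sum_iG_i^{(i)}w_i.\tag{A.11}$$
Exchanging $\xi_i$ and $\xi_i'$ and using (A.6), we get $E\Gamma=\sum_iE[G_i\Delta_iQ]=\sigma^2$.

*Expansion.* Apply (A.6) to the function $Hf(F)$:
$$E[FHf(F)]=\sum_iE[G_i\,\Delta_iH\,f(F)]+\sum_iE\big[G_iH^{(i)}\{f(F)-f(F^{(i)})\}\big].$$
The first sum is bounded in absolute value by $4\langle G\rangle_3\mathcal D_{3/2}(H)\le C\mu_6^2\sigma\mathcal D_{3/2}(H)$. After exchanging $\xi_i$ and $\xi_i'$, the second sum equals
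$$E\Big[H\sum_iG_i^{(i)}\{f(F+w_i)-f(F)\}\Big].$$
Neither $H$ nor $F$ depends on $\xi'$. By Taylor's formula and (A.11), this expression differs from $E[H\Gamma f'(F)]$ by at most $CE[|H|\mathcal R]$, where
$$\mathcal R=E'\sum_i|G_i^{(i)}|\min\Big(\frac{|w_i|}{\sigma},\frac{w_i^2}{\sigma^2}\Big).$$

*Remainder.* Using the second entry of the minimum,
$$E\mathcal R\le\sigma^{-2}[w]_3\langle G\rangle_3\langle w\rangle_3\le C\mu_6^6 .$$
Using the first entry, $\mathcal R\le C\Gamma'/\sigma$, where
$$\Gamma'=E'\big(|v|^2+|w|^2\big)+\sum_\beta\int_0^1|u_t^\beta|^2\,dt .$$
Lemmas 4 and 2(a) give $E\Gamma'\le C\sigma^2$ and $\operatorname{sd}(\Gamma')\le C\mu_8^4\sigma$. Splitting according to whether $|H|\le1$, we obtain
$$E[|H|\mathcal R]\le E\mathcal R+\frac C\sigma\big(\chi^2E\Gamma'+\chi\operatorname{sd}(\Gamma')\big)\le C\big(\mu_6^6+\sigma\chi^2+\mu_8^4\chi\big).\qquad∎$$

One use of Lemma 6, followed by Cauchy–Schwarz, leaves an error $\mu_8^4$. This is too large when only six moments are available. We therefore solve Stein's equation twice, a device borrowed from work on Edgeworth expansions [5].

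**Lemma 7.** *Under (A.8), $d_W(F,\mathcal N(0,\sigma^2))\le C(\mu_6^6+\mu_8^8/\sigma)$.*

*Proof.* Let $\zeta\sim\mathcal N(0,1)$. For an $L$-Lipschitz function $\varphi$, the equation
$$\sigma^2f'(x)-xf(x)=\varphi(x)-E\varphi(\sigma\zeta)$$
has a solution for which $\|f\|_\infty$, $\sigma\|f'\|_\infty$ and $\sigma^2\operatorname{Lip}(f')$ are at most $2L$. This is Lemma 2.4 of [11], after rescaling.

Take $L=1$, and put $H=\Gamma/\sigma^2-1$ and $\varphi_1=\sigma^2f'$. Applying (A.10) with the constant function $1$ gives
$$|E\varphi(F)-E\varphi(\sigma\zeta)|\le|E[H\varphi_1(F)]|+C\mu_6^6 .$$
The function $\varphi_1$ is 2-Lipschitz. Let $f_1$ be its Stein solution. Since $EH=0$,
$$E[H\varphi_1(F)]=E\big[H\{\sigma^2f_1'(F)-Ff_1(F)\}\big].$$

Now $y$ is also local for $X^*$, and $H$ is a bounded function of $X^*$. We may thus apply Lemma 6 to the field $X^*$. Let $\Gamma^*$ be the variable that it provides. By (A.9),
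$$\chi\le\|H\|_2\le C\mu_8^4/\sigma,\qquad\mathcal D_{3/2}^*(H)\le C\mu_6^4/\sigma .$$
Hence (A.10) gives
$$|E[H\varphi_1(F)]|\le\big|E[H(\Gamma^*-\sigma^2)f_1'(F)]\big|+C(\mu_6^6+\mu_8^8/\sigma).$$
The first term on the right is at most $4\sigma^{-1}\|H\|_2\operatorname{sd}(\Gamma^*)\le C\mu_8^8/\sigma$. ∎

### A.2. Proofs of the main results

We now take $X=Z$ and $y_i=T(Z_i)$.

**Proof of Lemma 1.** The upper bound is (A.3). Let $\nu(W_i)=\operatorname{Var}(y_i\mid W)$. This is almost surely positive, because $T$ is not almost everywhere constant and $\xi_i$ has a positive density. Its law does not depend on $i$ or $n$, because $W_i\sim\mathcal N(0,(1-\varepsilon^2)I_q)$. Conditional independence gives $\operatorname{Var}(x^\top y)\ge|x|^2E\nu(W_1)$. ∎

**Proof of Theorem 1.** The upper bound is (A.5), applied to $A^\circ$ if $T$ is of sign type. For the lower bound let $Q=y^\top Ay$, define $g$ and $h$ as in Lemma 5, and put $z=y-g$. Then
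$$Q-E[Q\mid W]=\sum_i\big\{A_{ii}(y_i^2-h_i)+2z_i(A^\circ g)_i\big\}+z^\top A^\circ z .$$
Given $W$, the $i$th summand depends only on $\xi_i$, so it is orthogonal to $z^\top A^\circ z$. Thus
$$\operatorname{Var}Q\ge E(z^\top A^\circ z)^2=2\sum_{i\ne j}A_{ij}^2E[\nu(W_i)\nu(W_j)].$$
Choose $c_1>0$ with $\mathbb P(\nu(W_1)\ge c_1)\ge3/4$. Each expectation on the right is then at least $c_1^2/2$. Hence $\operatorname{sd}(Q)\ge c_1\|A^\circ\|_F$, which settles the case of sign type.

Otherwise $E\operatorname{Var}(y_1^2\mid W)>0$. Conditional independence and (A.5) give
$$c\|\operatorname{diag}(A)\|_F\le\operatorname{sd}\Big(\sum_iA_{ii}y_i^2\Big)\le\operatorname{sd}(Q)+C\|A^\circ\|_F\le C\operatorname{sd}(Q).\qquad∎$$

**Proof of Theorem 2.** By homogeneity we may take $\|A\|=1$, so that $1\le\|A\|_F\le\sqrt n$.

Suppose first that $T$ is of sign type. If $A^\circ=0$, then $\omega(A)=0$. Otherwise, Theorem 1 and Lemma 7 applied to $A^\circ/\|A^\circ\|$ give $\omega(A)=\omega(A^\circ)\le C$. This implies all three claims.

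Now suppose that $T$ is not of sign type. Let
$$y_i^\tau=y_i1_{|y_i|\le\tau}-E[y_i1_{|y_i|\le\tau}].$$
Define $Q,F,\sigma$ from $y$ as before, and let $Q_\tau,F_\tau,\sigma_\tau,\omega_\tau$ be the corresponding quantities for $y^\tau$. Since $Q-Q_\tau=(y-y^\tau)^\top A(y+y^\tau)$, (A.5) gives
$$|\sigma-\sigma_\tau|\le\|F-F_\tau\|_2\le C\|A\|_F\,\|y_11_{|y_1|>\tau}\|_4.\tag{A.12}$$
By Theorem 1, there is $\tau_0\ge1$, independent of $n$ and $A$, such that $y^\tau$ satisfies (A.8) with a fixed $C_0$ for all $\tau\ge\tau_0$. For such $\tau$, Lemma 7 and the triangle inequality give
$$\omega_\tau\le C\Big([y^\tau]_6^6+\frac{[y^\tau]_8^8}{\|A\|_F}\Big),\qquad\omega(A)\le\omega_\tau+\|F-F_\tau\|_1+|\sigma-\sigma_\tau|.\tag{A.13}$$
Choosing $\tau$ large, depending on $\eta$, proves (i). Letting $\tau\to\infty$ proves (iii).

For (ii), take $\tau=\tau_0n^{1/4}$. We bound the three terms in the second inequality of (A.13). First,
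$$\omega_\tau\le C\Big(\tau^{6-m}+\frac{\tau^{8-m}}{\|A\|_F}\Big)\le\frac{Cn^{2-m/4}}{\|A\|_F}.$$

Next, for $1\le r\le m$ and $\tau\le\tau'\le\infty$ we have $[y^{\tau'}-y^\tau]_r\le C\tau^{1-m/r}$. By Hölder's inequality and (A.3),
$$\|F-F_\tau\|_1\le2\sum_i\|y_i-y_i^\tau\|_{m/(m-1)}\big\|\big(A(y+y^\tau)\big)_i\big\|_m\le Cn\tau^{2-m}\le Cn^{(6-m)/4}.$$

Finally, let $\tau\le\tau'<\infty$ and $H=Q_{\tau'}-Q_\tau$. Since $m/(m-3)\ge2$, (A.4) gives
$$\mathcal D_{m/(m-2)}(H)\le C\|A\|_F\,[y^{\tau'}-y^\tau]_{m/(m-3)}\le C\|A\|_F\,\tau^{4-m}.$$
Hence, by (A.7),
$$|\sigma_{\tau'}^2-\sigma_\tau^2|=|\operatorname{Cov}(Q_{\tau'},H)+\operatorname{Cov}(Q_\tau,H)|\le C\|A\|_F^2\,\tau^{4-m}.$$
Let $\tau'\to\infty$ and divide by $\sigma+\sigma_\tau\ge c\|A\|_F$. This gives $|\sigma-\sigma_\tau|\le Cn^{(6-m)/4}$. Since $n^{(6-m)/4}\le n^{2-m/4}/\|A\|_F$, part (ii) follows. ∎

**Proof of Proposition 1.** Let $\zeta=y_1^2-\sigma_0^2$, with characteristic function $\phi$.

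(i) Tightness would give $t>0$ with $|\phi(t/\sqrt n)|^{2n}\ge1/2$ for all $n$. Then $n(1-|\phi(t/\sqrt n)|^2)\le\log2$. Fatou's lemma yields $E(y_1^2-y_2^2)^2<\infty$, hence $Ey_1^4<\infty$, a contradiction.

For the other two parts let $v=E\zeta^2$. Testing against the sine and cosine functions gives
$$2\delta_n\ge|\phi(n^{-1/2})^n-e^{-v/2}|.$$

(ii) Let $\rho(t)=\phi(t)-1+vt^2/2$. The function $\cos x-1+x^2/2$ is non-negative, and it is at least $6$ for $|x|\ge4$. For small $t>0$ we thus have $\operatorname{Re}\rho(t)\ge6\,\mathbb P(|t\zeta|\ge4)\ge ct^{m/2}$. Since $\phi(t)-1=O(t^2)$,
$$n\log|\phi(n^{-1/2})|=-\frac v2+n\operatorname{Re}\rho(n^{-1/2})+O(n^{-1})\ge-\frac v2+cn^{1-m/4}$$
for large $n$, which proves the claim.

(iii) Here $v=2$ and $\phi(t)=e^{-it}(1-2it)^{-1/2}$. The claim follows from $n\log\phi(n^{-1/2})=-1-\frac43in^{-1/2}+O(n^{-1})$.

In case (i), the projection is inactive with probability tending to one. In the other cases it changes $\sqrt n\,\hat\sigma^2$ in $L^1$ by at most $C\sqrt n\,E|\hat\sigma^2-\sigma_0^2|^k$, for any $k\ge1$. This is negligible if we take $k=2$ in (ii) and $k=4$ in (iii). ∎

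**Proof of Theorem 3.** *Step 1: the expected criteria.* The comparison with the Frobenius distance used here goes back to [1].

The second part of Condition 4 holds uniformly on the unit sphere, because the quadratic forms in $u$ that it involves are uniformly bounded. Using a Taylor expansion near $\theta_0$, and the first part of Condition 4 elsewhere, we get for large $n$
$$\frac1n\|R_\theta-R\|_F^2\ge c|\theta-\theta_0|^2\qquad(\theta\in\Theta).\tag{A.14}$$

The eigenvalues $\lambda_i$ of $R_\theta^{-1/2}RR_\theta^{-1/2}$ lie in $[c,C]$. Therefore
$$EL_\theta-EL_{\theta_0}=\frac1n\sum_i(\lambda_i-1-\log\lambda_i)\ge\frac cn\|R_\theta-R\|_F^2 .$$

The matrix $RK_{\psi_0}^\top$ is diagonal, and $K_\psi-K_{\psi_0}$ has zero diagonal. Therefore
$$E\,CV_\psi-E\,CV_{\psi_0}=\frac1n\operatorname{tr}\big((K_\psi-K_{\psi_0})R(K_\psi-K_{\psi_0})^\top\big)\ge\frac cn\|K_\psi-K_{\psi_0}\|_F^2 .$$
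Since $P_\psi$ has unit diagonal, $P_\psi=K_\psi^{-1}\operatorname{diag}(K_\psi^{-1})^{-1}$. Both factors have bounded operator norm, so the resolvent identity gives $\|P_\psi-P_{\psi_0}\|_F\le C\|K_\psi-K_{\psi_0}\|_F$. We can now use (A.14) with $\sigma^2=\sigma_0^2$.

Let $\ell$ denote either criterion, with its parameter written as $\theta$, and put $\bar\ell=E\ell$. We have shown that
$$\bar\ell(\theta)-\bar\ell(\theta_0)\ge c_0|\theta-\theta_0|^2\tag{A.15}$$
for some $c_0>0$. Hence $\nabla\bar\ell(\theta_0)=0$ and $\mathcal H:=\nabla^2\bar\ell(\theta_0)\succeq2c_0I$. Differentiating the expected criteria shows that $\mathcal H$ is $M_{\theta_0}$ or $N_{\theta_0}$. Thus $\|A_{\theta_0,k}\|\le C$, and (A.5) gives $\|V_n\|\le C$.

*Step 2: localization.* Write $\ell(\theta)=a(\theta)+y^\top B(\theta)y/n$. By Condition 3, $a$ and $B$ are equicontinuous, with bounded derivatives up to order three near $\theta_0$. For $B$ this is meant in operator norm. On the event $\{|y|^2/n\le Ey_1^2+1\}$, the function $\ell$ has the same properties, with deterministic bounds.

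Choose $\delta>0$ such that the ball $\{|\theta-\theta_0|\le\delta\}$ lies in the interior of $\Theta$ and, on this event, $\|\nabla^2\ell(\theta)-\nabla^2\ell(\theta_0)\|\le c_0/2$ throughout the ball. Let $\mathcal E$ be the event on which
$$\frac{|y|^2}n\le Ey_1^2+1,\qquad\sup_\Theta|\ell-\bar\ell|\le\frac{c_0\delta^2}4,\qquad\|\nabla^2\ell(\theta_0)-\mathcal H\|\le\frac{c_0}2 .$$
By equicontinuity, it suffices to control $|\ell-\bar\ell|$ on a finite net that does not depend on $n$. Then (A.5) and Chebyshev's inequality give $\mathbb P(\mathcal E^c)\le C/n$.

*Step 3: expansion.* Let $g=\nabla\ell(\theta_0)$. By (A.5),
$$E|g|^2+E\|\nabla^2\ell(\theta_0)-\mathcal H\|^2\le C/n .$$
On $\mathcal E$, (A.15) forces $|\hat\theta-\theta_0|<\delta$, and $\nabla^2\ell\succeq c_0I$ on the ball. Thus $\nabla\ell(\hat\theta)=0$ and $|\hat\theta-\theta_0|\le|g|/c_0$. Taylor's formula gives
$$|\hat\theta-\theta_0+\mathcal H^{-1}g|\le C|g|\big(\|\nabla^2\ell(\theta_0)-\mathcal H\|+|g|\big),$$
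and the right side has expectation $O(1/n)$. On $\mathcal E^c$ the left side is at most $C(1+|g|)$, which also contributes $O(1/n)$ by Cauchy–Schwarz. Finally, $-\sqrt n\,\mathcal H^{-1}g$ is the corresponding block of $\Xi$. ∎

**Proof of Theorem 4.** Let $A_u=\sum_ku_kA_{\theta_0,k}$, so that $\|A_u\|\le C$. Theorem 3 gives
$$\delta_n(u)\le Cn^{-1/2}+n^{-1/2}\omega(A_u),$$
with $\omega(0)=0$. Parts (i) and (iii) follow from Theorem 2, together with the Cramér–Wold theorem for the joint convergence.

We claim that
$$\frac1n\operatorname{tr}(B_{\theta_0,k}\,\partial_lR_{\theta_0})=-(\mathcal H_{\theta_0}J)_{kl}.$$
For the likelihood coordinates, this is the definition of $M_\theta$. For the others, note that $R_\theta K_\psi^\top$ is diagonal for every $\theta$, while $\partial_{\psi_k}K_\psi$ has zero diagonal. Hence $\operatorname{tr}(\partial_{\psi_k}K_\psi\,\partial_l(R_\theta K_\psi^\top))=0$, and
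$$\operatorname{tr}\big(\partial_{\psi_k}(K_\psi^\top K_\psi)\,\partial_lR_\theta\big)=2\operatorname{tr}\big(\partial_{\psi_k}K_\psi\,\partial_lR_\theta\,K_\psi^\top\big)=-2\operatorname{tr}\big(\partial_{\psi_k}K_\psi\,R_\theta\,\partial_lK_\psi^\top\big).$$
This proves the claim.

It follows that $n^{-1}\operatorname{tr}(A_u\partial_lR_{\theta_0})=(J^\top u)_l$. By Cauchy–Schwarz, $\|A_u\|_F\ge c\sqrt n\,|J^\top u|$. Theorem 2(ii) now gives (ii), and Theorem 1 gives (iv). ∎

**Proof of Theorem 5.** For $t\in\mathbb R^d$, let $I_t=\{i:s_i\in t+[0,b]^d\}$. For $b\ge1$ we have $|I_t|\le Cb^d$, and $\int1_{i\in I_t}1_{j\in I_t}\,dt=b^dw_{ij}$. Hence
$$\|x\|_w^2:=\frac1n\sum_{i,j}w_{ij}x_ix_j=\frac1{nb^d}\int\Big(\sum_{i\in I_t}x_i\Big)^2dt$$
defines a seminorm on $\mathbb R^n$.

Fix $u$. Put $A_\theta=\sum_ku_kA_{\theta,k}$, $A=A_{\theta_0}$ and $x_i=y_i(Ay)_i-(AR)_{ii}$. Then
$$u^\top V_nu=\frac1n\operatorname{Var}\sum_ix_i,\qquad u^\top\hat V_nu=\|(u^\top\hat x_i)_i\|_w^2 .$$
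By polarization, and since $V_n$ is bounded, it suffices to show that the difference of the square roots of these two quantities tends to zero in probability.

*Step 1: removing the estimated parameter.* Near $\theta_0$, the map $\theta\mapsto A_\theta$ is Lipschitz in operator norm, uniformly for large $n$. By Theorem 3,
$$u^\top\hat x_i-x_i=y_i(\hat Ey)_i+\hat e_i,\qquad\|\hat E\|+\max_i|\hat e_i|=O_p(n^{-1/2}),$$
where $\hat E=A_{\hat\theta}-A$. We have $\|\hat e\|_w^2=O_p(b^d/n)$. Two applications of Cauchy–Schwarz give
$$\big\|\big(y_i(\hat Ey)_i\big)_i\big\|_w^2\le\frac{|\hat Ey|^2}n\sup_t\sum_{i\in I_t}y_i^2\le\frac{|\hat Ey|^2}n\Big(Cb^d\sum_iy_i^4\Big)^{1/2}=O_p\big((b^d/n)^{1/2}\big).$$
It thus remains to prove that
$$\|x\|_w-n^{-1/2}\operatorname{sd}\Big(\sum_ix_i\Big)\to0\quad\text{in probability}.\tag{A.16}$$

*Step 2: reduction to a bounded transformation and a banded matrix.* Call a sequence of matrices *banded* if its entries vanish when $|s_i-s_j|>r$, for some fixed $r$. Consider the norm-bounded sequences that can be approximated in operator norm by banded ones, uniformly in $n$.

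This class is closed under sums, products, transposition and uniform limits, and it contains the bounded diagonal sequences. By the Neumann series, it contains the inverses of its uniformly positive definite members. By Condition 5 and Gershgorin's theorem, it contains $R$ and $\partial_kR_{\theta_0}$. It therefore contains $A$.

Let $z,\tilde z$ be centered and local, and let $x_i'$ be $z_i(B\tilde z)_i$ minus its mean. For any index set $I$, (A.5) gives
$$E\Big(\sum_{i\in I}x_i'\Big)^2\le C|I|\,\|B\|^2[z]_4^2[\tilde z]_4^2 .$$
Hence both $E\|x'\|_w^2$ and $n^{-1}\operatorname{Var}\sum_ix_i'$ are at most $C\|B\|^2[z]_4^2[\tilde z]_4^2$.

The vector $x'$ is trilinear in $(z,B,\tilde z)$. Replacing $y$ by $y^\tau$, and $A$ by a banded approximation, therefore changes the left side of (A.16) by an arbitrarily small amount in $L^2$, uniformly in $n$. So we may assume that $T$ is bounded and that $A$ is banded with range $r$.

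*Step 3: bias and variance.* Now $x_i$ is uniformly bounded, and it depends only on the boundedly many $Z_k$ with $|s_k-s_i|\le r$. Lemma 2(b) gives
$$|\operatorname{Cov}(x_i,x_j)|\le C\sum_{k:\,|s_k-s_i|\le r}\ \sum_{l:\,|s_l-s_j|\le r}\|\Sigma_{kl}\|.$$
By Condition 5, these covariances have uniformly bounded absolute row sums and uniformly vanishing tails. Moreover, $w_{ij}\to1$ uniformly over bounded distances. Therefore
$$E\|x\|_w^2-\frac1n\operatorname{Var}\sum_ix_i=\frac1n\sum_{i,j}(w_{ij}-1)\operatorname{Cov}(x_i,x_j)\to0 .$$

The bound on the row sums also gives $\|\sum_jw_{ij}x_j\|_2^2\le Cb^d$. In the identity
$$\Delta_k\|x\|_w^2=\frac1n\sum_i\Delta_kx_i\sum_jw_{ij}(x_j+x_j^{(k)}),$$
only boundedly many indices $i$ contribute. Lemma 2(a) then yields $\operatorname{Var}\|x\|_w^2\le Cb^d/n\to0$. This proves (A.16). ∎

**Proof of Corollary 2.** The statement on Wald statistics follows from Theorems 4(i), 4(iv) and 5, by considering subsequences along which $V_n$ converges.

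For the aggregation, let $\Xi^{\rm ML}$ and $\Xi^{\rm CV}$ be the two blocks of $\Xi$ that correspond to $\psi$, and put $D=\Xi^{\rm ML}-\Xi^{\rm CV}$. Then $t_n(\lambda)=E|\Xi^{\rm CV}+\lambda D|^2$. Since $\lambda_n$ minimizes this quadratic function over an interval,
$$(\hat\lambda-\lambda_n)^2E|D|^2\le t_n(\hat\lambda)-t_n(\lambda_n)\le2\sup_\lambda|\hat t_n(\lambda)-t_n(\lambda)|=o_p(1).$$
By Markov's inequality, $(\hat\lambda-\lambda_n)D=o_p(1)$. Theorem 3 then gives
$$\sqrt n(\hat\psi_{\hat\lambda}-\hat\psi_{\lambda_n})=(\hat\lambda-\lambda_n)D+o_p(1)=o_p(1).\qquad∎$$

## References

[1] F. Bachoc. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *J. Multivariate Anal.* 125 (2014).

[2] F. Bachoc, J. Bétancourt, R. Furrer and T. Klein. Asymptotic properties of the maximum likelihood and cross validation estimators for transformed Gaussian processes. arXiv:1911.11199 (2019).

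[3] F. Bachoc and M. Fathi. Bounds in $L^1$ Wasserstein distance on the normal approximation of general M-estimators. arXiv:2111.09721 (2021).

[4] R. F. Barber and M. Kolar. ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* 46 (2018).

[5] A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields* 72 (1986).

[6] S. Ben Hariz, D.-Q. Bui and Y. Esstafa. Quantitative central limit theorem for an integrated periodogram via the fourth moment theorem. arXiv:2604.00642 (2026).

[7] M. Bevilacqua and H. Araya. Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115 (2026).

[8] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1 (1973).

[9] S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36 (2008).

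[10] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143 (2009).

[11] L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.

[12] L. H. Y. Chen and A. Röllin. Stein couplings for normal approximation. arXiv:1003.6039 (2010).

[13] T. G. Conley. GMM estimation with cross sectional dependence. *J. Econometrics* 92 (1999).

[14] L. Giraitis and M. S. Taqqu. Whittle estimator for finite-variance non-Gaussian time series with long memory. *Ann. Statist.* 27 (1999).

[15] K. V. Mardia and R. J. Marshall. Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika* 71 (1984).

[16] W. K. Newey and K. D. West. A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55 (1987).

[17] I. Nourdin, D. Nualart and G. Peccati. The Breuer–Major theorem in total variation: improved rates under minimal regularity. arXiv:1907.05230 (2019).

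[18] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge University Press, 2012.

[19] I. Nourdin, G. Peccati and M. Podolskij. Quantitative Breuer–Major theorems. *Stochastic Process. Appl.* 121 (2011).

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[21] P. Yaskov. Variance inequalities for quadratic forms with applications. arXiv:1511.02723 (2015).

[22] G. Zou and R. Vershynin. On the subgaussianity of quantized linear maps: an AI-assisted note. arXiv:2605.27563 (2026).
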